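# THE SMOOTHED COMPLEXITY OF TWO-PHASE ACTIVE-SET METHODS FOR GENERAL QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-phase methods for quadratic programs (QPs) alternate gradient-projection steps with minimization on a face. We determine how many cycles they need for exact termination when the data are slightly perturbed and the starting point is arbitrary. We consider a feasible descent method for a normalized, possibly nonconvex QP with $n$ variables in the unit box and linear equality constraints. If the linear term and right-hand side carry Gaussian noise of size $\sigma$, the expected number of cycles is at most $\sigma^{-6}n^{O(\sqrt n)}$, uniformly over starting points and rules for releasing bounds. The bound includes the simplex method with any pivot rule. The exponent $\sqrt n$ is optimal for QPs. We construct a bound-constrained problem that, after any small perturbation of its linear term, has a starting point from which every polygonal path to a KKT point within the initial level set has $2^{\Omega(\sqrt n)}$ segments. When the Hessian also carries dense Gaussian noise, with $\sigma\le n^{-3}$, we obtain a lower bound of $2^{\Omega(n^{1/6})}$ with high probability. In both lower bounds the starting point depends on the perturbation.

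**Key words.** quadratic programming, active-set methods, gradient projection, finite termination, smoothed analysis, pivot rules

**AMS subject classifications.** 90C20, 90C26, 90C60, 65K05

## 1. Introduction

Active-set methods are attractive for quadratic programs (QPs) because they can be started anywhere and finish with an exact solution. Two-phase methods add the ability to change many constraints at once. Gradient-projection steps propose a face, and an equality-constrained QP is then solved on that face.

Friedlander and Leyffer [9] build a method for general nonconvex QPs on these two operations. They show that if the iterates converge to a strictly complementary local minimizer, then its active set is found after finitely many iterations. They also observe that few iterations are needed in practice.

Strict complementarity holds with probability one after a random perturbation of the data. It is therefore natural to ask what "finitely many" means for a perturbed problem. One might expect a polynomial bound, as for the shadow-vertex simplex method [17], or for local max-cut on complete graphs from an arbitrary starting point [2]. We show that the answer lies strictly between polynomial and exponential.

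1. **Upper bound.** Perturb only the linear term and the right-hand side of a normalized QP, by Gaussian noise of size $\sigma$. The two-phase method of section 2 then reaches a strict local minimizer in an expected $\sigma^{-6}n^{O(\sqrt n)}$ cycles (Theorem 3.4). The Hessian and the constraint matrix are arbitrary. The starting point and the bounds to be released may be chosen by an adversary who sees the noise.
2. **Matching lower bound.** In the same model, with bound constraints only and $\sigma\le1/(400\sqrt{\log n})$, some starting points force $2^{\Omega(\sqrt n)}$ steps on every feasible descent method (Theorem 4.3).
3. **Full perturbation.** If every entry of the Hessian is also perturbed and $\sigma\le n^{-3}$, there is still a lower bound of $2^{\Omega(n^{1/6})}$ with high probability (Theorem 5.2).

The second phase is essential to the first result. Gradient projection alone, with step lengths at most $n$, can need $2^{n-2}/n$ steps in the same model (Proposition 4.4).

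These results concern exact termination; approximate KKT points can be found in time polynomial in the inverse tolerance [18]. The lower bounds use starting points that depend on the noise. The method we analyze has the two phases of [9], but it remains feasible and decreases the objective. We do not analyze the filter or the multiplier updates of that paper.

### 1.1. The quadratic program

We consider

$$
\text{(GQP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad q(x):=c^Tx+\tfrac12x^THx\qquad\text{subject to}\quad Ax=b,\quad 0\le x\le e,
$$

where $n\ge2$, $H$ is symmetric, $A$ is $m\times n$, and $e$ is the vector of ones. The case $m=0$ is allowed. It is the form taken by a bound-constrained augmented Lagrangian subproblem. We denote the feasible set by $\Omega$.

**Assumption 1.1.** *The matrices $H$ and $A$ are fixed, with $\|H\|\le1$ and $\|A\|\le1$. The vectors are $(b,c)=(\bar b,\bar c)+\sigma g$, where $g$ is standard Gaussian, $\|\bar c\|_\infty\le1$, and $0<\sigma\le1$.*

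A point $x\in\Omega$ is a *KKT point* if, for some $y$, the vector $z=\nabla q(x)-A^Ty$ satisfies $z_i=0$ when $0<x_i<1$, $z_i\ge0$ when $x_i=0$, and $z_i\le0$ when $x_i=1$.

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. Auxiliary symbols introduced in section 3 are local to that section.

### 1.2. Related work

Two-phase methods for bound constraints are developed by Moré and Toraldo [15], and finite identification by Burke and Moré [4]. Quantitative identification bounds, such as those of Nutini, Schmidt, and Hare [16], assume strong convexity and depend on the complementarity margin at the solution.

In the worst case, finding a local minimizer of a QP is NP-hard [1], and finding a KKT point is CLS-complete even on a box [8]. Bach et al. [3] prove worst-case lower bounds for an active-set method under every pivot rule. None of these results concerns perturbed data.

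Smoothed analysis is due to Spielman and Teng [17]. Cortild and Cartis [5] apply it to bounds for approximate minimization under a random quadratic perturbation. The work closest to ours concerns discrete local search. For max-cut, single flips need a quasi-polynomial number of steps on general graphs [7] and a polynomial number on complete graphs [2], from any start and under any pivot rule. Michel and Scott [14] prove a $2^{\Omega(\sqrt n)}$ lower bound when three vertices may be flipped together.

We borrow from [2, 7] the principle that a long run with little progress imposes many independent conditions on the noise. The difficulty for QPs is that steps have no minimum length and faces can be arbitrarily ill-conditioned. To our knowledge, no subexponential smoothed bound was known for these methods on nonconvex QPs.

Our lower bounds use a quadratic version of Nesterov's Chebyshev–Rosenbrock function [10], for which Jarre [11] showed that descent paths are long. Its gates are similar to those of [8]. Section 5 adapts the second-moment method for random subset sums [12, 13] to Schur complements.

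## 2. A two-phase algorithm for QPs

### 2.1. Patterns and face minimizers

The *pattern* of $x\in\Omega$ is the pair $P=(I,v)$. Here $I=I(x)=\{i:0<x_i<1\}$ is the free set, and $v$ lists the values, 0 or 1, of the other variables. There are $3^n$ patterns. Define

$$
T_I=\{d: Ad=0,\ d_i=0\text{ for }i\notin I\}.
$$

The *reduced Hessian* is the compression of $H$ to $T_I$. For each $I$ we fix an orthonormal eigenbasis of it that depends only on $H$, $A$, and $I$. We call its members *basic eigenvectors*.

A point $x\in\Omega$ is a *face minimizer* if $\nabla q(x)\perp T_{I(x)}$ and the reduced Hessian is positive definite. This includes the case $T_{I(x)}=\{0\}$. Each pattern has at most one face minimizer.

### 2.2. Algorithm statement

> **Algorithm 1: Two-phase active-set method.**
>
> Given $x\in\Omega$, apply phase 2. Then, while $x$ is not a KKT point, perform a *cycle*: phase 1 followed by phase 2.
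>
> **Phase 1.** Take between 1 and $n$ nonzero steps of the following kind. Hold any subset of the active bounds fixed, and let $F$ be the resulting face of $\Omega$. Replace $x$ by the projection $x^+$ of $x-\alpha\nabla q(x)$ onto $F$, where $\alpha\in[1/n,n]$ is such that
> $$q(x^+)\le q(x)-\|x^+-x\|^2/n.\tag{2.1}$$
>
> **Phase 2.** While $x$ is not a face minimizer, take one of the following steps in $T_{I(x)}$.
> - If the reduced Hessian is positive definite, take the Newton step, shortened if necessary to the first bound.
> - Otherwise, choose a basic eigenvector $u$ with nonpositive eigenvalue, signed so that $u^T\nabla q(x)\le0$. Move along $u$ to the first bound.

Condition (2.1) holds for every $\alpha\le1$. The choice $F=\Omega$ gives ordinary gradient projection and yields a nonzero step unless $x$ is a KKT point. Releasing a single bound gives a pivoting method. When $m=0$, the projections are componentwise.

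**Lemma 2.1.** *Each cycle has at most $2n$ steps, and there are at most $3^n$ cycles. Under Assumption 1.1, with probability one, every possible output is a strict local minimizer.*

*Proof.* Each step of phase 2 either shrinks the free set or reaches a face minimizer, so there are at most $n$ such steps. Every cycle strictly decreases $q$. Hence the face minimizers at which cycles end have distinct patterns.

If the submatrix $A_I$ has rank less than $m$, a pattern $(I,v)$ is feasible only for $b$ in a fixed proper affine subspace. This has probability zero. Otherwise, the face minimizer and its multiplier $y$ are functions of $(b,c_I)$. For $i\notin I$, the multiplier $z_i$ is then $c_i$ plus a function of $(b,c_I)$, and is almost surely nonzero. The output therefore satisfies strict complementarity and the second-order sufficient condition. ∎

## 3. Subexponential termination

We show that a long sequence of cycles must decrease $q$ appreciably. If it did not, the iterates would stay near an affine space of dimension less than $\sqrt n$. Their free sets would then stay close to the initial one, and the algorithm would run out of patterns. The two conclusions depend on each other, so we prove them by a joint induction.

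### 3.1. Preliminaries

Assumption 1.1 holds throughout this section. Set

$$
k=\lceil\sqrt n\,\rceil,\quad N=(3n)^{7k},\quad \theta=\sigma N^{-3},\quad \mu=\sigma^2N^{-5},\quad \epsilon=\mu^3,\quad \zeta=4n^2N\theta .
$$

Note that $\mu\le\theta$ and $\zeta\le1/4$.

We use the following elementary estimate. If $X$ is Gaussian with covariance $\sigma^2$ times the identity, and $\mathcal M$ is a fixed affine subspace of codimension at least $k$, then

$$
\Pr\{\operatorname{dist}(X,\mathcal M)\le r\}\le(r/\sigma)^k.\tag{3.1}
$$

It follows by projecting $X$ onto $k$ orthonormal normals of $\mathcal M$.

For a pattern $P=(I,v)$, let $\hat x(P)$ be the least-norm vector that satisfies $Ax=b$ and equals $v$ outside $I$, when such a vector exists. It does not depend on $c$.

**Lemma 3.1.** *Let $d$ be a step of Algorithm 1 from $x$ that decreases $q$ by at most $\epsilon$.*

*(a) If $d$ belongs to phase 1, then $\|d\|\le\sqrt n\,\mu$. Moreover, the point $x^+=x+d$ satisfies*

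$$
\|[\nabla q(x^+)-A^Ty]_{I(x^+)}\|\le\zeta\quad\text{for some }y.\tag{3.2}
$$

*(b) If $d$ belongs to phase 2, $P$ is the pattern of $x$, and $u$ is a basic eigenvector of $P$ with $|u^Td|\ge\mu$, then*

$$
|u^T(c+H\hat x(P))|\le4\sqrt n\,\mu.\tag{3.3}
$$

*Proof.* (a) By (2.1), $\|d\|^2\le n\epsilon\le n\mu^2$. Optimality of the projection gives $\nabla q(x)+d/\alpha\perp T_{I(x^+)}$. The component of $\nabla q(x^+)$ in this subspace therefore has norm at most $(n+1)\|d\|\le\zeta$. This is (3.2).

(b) Let $g_j$ and $d_j$ be the components of $\nabla q(x)$ and $d$ along the basic eigenvectors, and let $\lambda_j$ be the eigenvalues. A Newton step of length $t\le1$ has $d_j=-tg_j/\lambda_j$. It decreases $q$ by

$$
(t-t^2/2)\sum_j g_j^2/\lambda_j\ \ge\ \tfrac12\sum_j|g_jd_j|\ \ge\ \tfrac12\sum_j\lambda_jd_j^2 .
$$

A step along the $j$th eigenvector decreases $q$ by $|g_jd_j|+|\lambda_j|d_j^2/2$. In both cases $|g_jd_j|\le2\epsilon$ and $|\lambda_j|d_j^2\le2\epsilon$ for every $j$.

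For the vector $u$ in the statement, it follows that $|u^T\nabla q(x)|\le2\mu^2$ and that its eigenvalue satisfies $|\lambda|\le2\mu$. The vector $x-\hat x(P)$ is the projection of $x$ onto $T_I$, so its norm is at most $\sqrt n$. Now (3.3) follows from

$$
u^T(c+H\hat x(P))=u^T\nabla q(x)-\lambda u^T(x-\hat x(P)).\qquad∎
$$

### 3.2. Counting nearby patterns

Fix a pattern $P^0=(I^0,v^0)$ and a subspace $W$ of dimension at most $k$. The *catalog* $\mathcal C(P^0,W)$ consists of the patterns $(I,v)$ such that

- $|I^0\setminus I|\le2k$ and $|I\setminus I^0|\le4k$; and
- for some $w\in W$, we have $|v_i-v_i^0-w_i|\le1/4$ for all $i\notin I\cup I^0$.

Enlarging $W$ enlarges the catalog.

**Lemma 3.2.** *A catalog contains at most $N$ patterns.*

*Proof.* There are at most $(2n+1)^{2k}$ choices for $I^0\setminus I$ together with the values of $v$ on that set. There are at most $(n+1)^{4k}$ choices for $I\setminus I^0$.

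On the remaining fixed indices, distinct choices of $v$ differ by 1 in the maximum norm. The restrictions of the corresponding vectors $w$ are therefore $1/2$-separated. They lie in a ball of radius $5/4$ in a normed space of dimension at most $k$. Comparing volumes shows that there are at most $6^k$ of them. The product of the three bounds is at most $(3n)^{7k}$. ∎

A *chain* for $P^0$ is a sequence $(P^1,u^1),\dots,(P^j,u^j)$, with $0\le j\le k$, that has the following properties. With $W^0=\{0\}$ and $W^i=\operatorname{span}\{u^1,\dots,u^i\}$,

$$
P^i\in\mathcal C(P^0,W^{i-1}),\qquad u^i\text{ is a basic eigenvector of }P^i,\qquad \operatorname{dist}(u^i,W^{i-1})\ge\theta .
$$

We call $W^j$ the span of the chain. There are at most $(nN)^j$ chains of length $j$ for each $P^0$. The collection of chains does not depend on $b$ or $c$.

### 3.3. Three unlikely events

**Lemma 3.3.** *With probability at least $1-9^{-n}$, none of the following events occurs.*

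*(E1) Some chain of length $k$ satisfies (3.3) for all of its pairs $(P^i,u^i)$.*

*(E2) There are a face minimizer $x^0$ with pattern $P^0$, a chain for $P^0$ of length less than $k$ with span $W$, and a point $x\in\Omega$, such that $\operatorname{dist}(x-x^0,W)\le\zeta$ and $|I^0\setminus I(x)|\ge2k$.*

*(E3) There are $x^0$, $W$, and $x$ as in (E2), except that the last inequality is replaced by two conditions: $|I(x)|\ge|I^0|+2k$, and $x$ satisfies (3.2).*

*Proof.* For (E1), fix a chain and condition on $b$. Given the projection of $c$ onto $W^{i-1}$, the scalar $(u^i)^Tc$ is Gaussian with standard deviation at least $\sigma\theta$. Hence each successive inequality (3.3) has conditional probability at most $4\sqrt n\mu/(\sigma\theta)=4\sqrt nN^{-2}$. A union bound gives

$$
\Pr(\mathrm{E1})\le3^n(4n^{3/2}/N)^k.
$$

For (E2) and (E3), fix $P^0$, the chain, and the pattern $(I,v)$ of $x$. Write $x=x^0+w+r$, with $w\in W$ and $\|r\|\le\zeta$.

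Consider (E2), and let $J=I^0\setminus I$. Since $x^0$ is a face minimizer,

$$
b=Ax^0,\qquad c=A^Ty^0+z^0-Hx^0,\qquad z^0_{I^0}=0
$$

for some $y^0$ and $z^0$. Also $x^0_J=v_J-w_J-r_J$. Dropping $r_J$ changes the resulting pair $(b,c)$ by at most $2\zeta$. The pairs obtained in this way form a fixed affine subspace, parametrized by $x^0_{I^0\setminus J}$, $w$, $y^0$, and $z^0$. Its dimension is at most

$$
(|I^0|-|J|)+k+m+(n-|I^0|)\le n+m-k .
$$

Consider (E3). Here $b=Ax^0$, and $c_I$ is within $2\zeta$ of $[A^Ty-H(x^0+w)]_I$. Thus $(b,c_I)$ is within $2\zeta$ of a fixed affine subspace parametrized by $x^0_{I^0}$, $w$, and $y$. Its codimension is at least $|I|-|I^0|-k\ge k$. Neither this argument nor the previous one needs a bound on the multipliers.

In each case, (3.1) bounds the probability by $(2\zeta/\sigma)^k$. There are at most $9^n(nN)^k$ choices of the fixed objects, so

$$
\Pr(\mathrm{E2}\cup\mathrm{E3})\le2\cdot9^n(8n^3/N)^k .
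$$

Finally, $n\le k^2$, $k\ge2$, and $N\ge3^{7k}n^3$. The total probability is at most $3(8\cdot3^{-5k})^k\le9^{-n}$. ∎

### 3.4. The number of cycles

**Theorem 3.4 (smoothed termination).** *Under Assumption 1.1, let $\mathcal N$ be the largest number of cycles of Algorithm 1, over all feasible starting points and all admissible choices. Set $\mathcal N=0$ if $\Omega$ is empty. Then*

$$
\mathbb E\,\mathcal N\le\sigma^{-6}(3n)^{119\lceil\sqrt n\rceil}.
$$

*Proof.* Suppose that none of the events of Lemma 3.3 occurs. We claim that any $N$ consecutive cycles decrease $q$ by more than $\epsilon$.

Suppose not, and let these cycles begin at the face minimizer $x^0$, with pattern $P^0$. Lemma 3.1 applies to each of their at most $2nN$ steps. We process the steps in order and maintain a chain for $P^0$, initially empty, with span $W$. We show that after $j$ steps:

1. the chain has length less than $k$, and all of its pairs satisfy (3.3);
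2. the current point $x$ satisfies $\operatorname{dist}(x-x^0,W)\le2n\theta j$; and
3. the pattern of $x$ is in $\mathcal C(P^0,W)$, and $|I(x)|<|I^0|+2k$.

These statements hold for $j=0$. Let $d$ be the next step.

If $d$ belongs to phase 1, leave the chain unchanged. Then $\operatorname{dist}(d,W)\le\sqrt n\mu\le2n\theta$.

If $d$ belongs to phase 2, examine in turn the basic eigenvectors $u$ of the current pattern for which $|u^Td|\ge\mu$. Append $u$, with that pattern, whenever its distance from the current span is at least $\theta$. Statement 3 shows that the result is a chain, and Lemma 3.1(b) shows that its pairs satisfy (3.3). Because (E1) fails, its length never reaches $k$. Every examined vector is now within $\theta$ of $W$, and the other components of $d$ are smaller than $\mu$. Hence

$$
\operatorname{dist}(d,W)\le\sqrt n\,\|d\|\,\theta+\sqrt n\,\mu\le2n\theta .
$$

This proves statements 1 and 2 for the new point $x$. In particular, $\operatorname{dist}(x-x^0,W)\le\zeta$.

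Because (E2) fails, $|I^0\setminus I(x)|<2k$. After a step of phase 1, (3.2) and the failure of (E3) give $|I(x)|<|I^0|+2k$. A step of phase 2 preserves this inequality, because it cannot enlarge the free set. The two inequalities imply $|I(x)\setminus I^0|<4k$. The last condition in the definition of the catalog follows from $\zeta\le1/4$. This proves statement 3.

The $N+1$ face minimizers that begin and end these cycles have distinct patterns. All of those patterns belong to the final catalog, which contradicts Lemma 3.2. The claim follows.

The range of $q$ on the box is at most $\|c\|_1+n$. Outside the exceptional events, therefore,

$$
\mathcal N\le N\bigl(1+(\|c\|_1+n)/\epsilon\bigr).
$$

In all cases $\mathcal N\le3^n$. Since $\mathbb E\|c\|_1\le2n$ and $\epsilon=\sigma^6N^{-15}$,

$$
\mathbb E\,\mathcal N\le N+3n\sigma^{-6}N^{16}+1\le\sigma^{-6}N^{17}.\qquad∎
$$

**Corollary 3.5.** *Under Assumption 1.1 with $H=0$, the longest path of improving edges of $\Omega$ has expected length at most $\sigma^{-6}n^{O(\sqrt n)}$. The same bound therefore holds for the primal simplex method, from any feasible vertex and under any pivot rule.*

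*Proof.* With probability one, all vertices are nondegenerate. A move along an improving edge is a cycle of Algorithm 1 in which $F$ is that edge and $\alpha=1$. ∎

## 4. Slow identification of the active set

From now on $m=0$. A *level path* from $x^0$ is a polygonal path in the box that starts at $x^0$ and on which $q\le q(x^0)$.

Suppose that a method has feasible iterates with $q(x^j)\le q(x^0)$, and steps with $\nabla q(x^j)^T(x^{j+1}-x^j)\le0$. On each step, $q$ is either convex or decreasing, so its maximum is attained at an endpoint. The iterates therefore trace a level path. This covers Algorithm 1, coordinate descent, and feasible descent-direction methods with monotone or nonmonotone linesearches.

We first construct a small QP whose level paths are long. We then show how a larger perturbed QP can contain an accurate copy of it.

### 4.1. A quadratic program with a winding valley

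Let $\ell\ge11$ and $p=2\ell+1$. The variables are $\xi=(t,u_1,v_1,\dots,u_\ell,v_\ell)\in[0,1]^p$. Put $U_j=2u_j$ and $V_j=2v_j$, and define the affine functions

$$
a_1=2t-1,\qquad a_{j+1}=1-2(U_j+V_j).
$$

The $j$th *gate* is the quadratic

$$
\begin{aligned}
\phi_j&=(U_j-V_j-a_j)^2+2U_jV_j\\
&=(U_j-(a_j)_+)^2+(V_j-(a_j)_-)^2+2U_j(a_j)_-+2V_j(a_j)_+ .
\end{aligned}\tag{4.1}
$$

Set $\gamma=2^{-\ell-4}$, $\eta=\gamma^2/2$, and $\delta=2^{-5\ell}$. Define

$$
f(\xi)=\sum_{j=1}^\ell\phi_j-\eta t .
$$

Let $\xi^0$ be the point with $t=0$, $U_j=0$, and $V_j=1$. All gates vanish there.

A *copy* of $f$ is a function $\tilde f=f+r+\text{constant}$, where $r$ is a quadratic with $|r|\le\delta$ and $\|\nabla r\|_\infty\le\delta$ on the box.

**Lemma 4.1.** *Let $\tilde f$ be a copy of $f$. Then $\tilde f\ge\tilde f(\xi^0)-2\eta$ on the box. Every level path of $\tilde f$ from $\xi^0$ to a KKT point has at least $2^\ell$ segments.*

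*Proof.* The first claim follows from $\phi_j\ge0$ and $2\delta\le\eta$.

On the level set, $\sum_j\phi_j\le\eta+2\delta\le\gamma^2$. By (4.1), $U_j$ and $V_j$ are within $\gamma$ of $(a_j)_+$ and $(a_j)_-$. Let $\tau(a)=1-2|a|$ be the tent map on $[-1,1]$. Then $|a_{j+1}-\tau(a_j)|\le4\gamma$, and by induction

$$
|a_{j+1}-\tau^j(a_1)|\le4\gamma(2^j-1)<\tfrac14.\tag{4.2}
$$

In particular $U_j,V_j<2$, so their upper bounds are inactive.

Consider a KKT point in the level set. Let

$$
e_j=|U_j-(a_j)_+|+|V_j-(a_j)_-|,\qquad e_{\ell+1}=0 .
$$

We have $|\partial\phi_j/\partial a_j|\le2e_j$. The derivatives of $\tilde f$ with respect to $U_j$ and $V_j$ therefore differ from $2(U_j-a_j)$ and $2(V_j+a_j)$, respectively, by at most $4e_{j+1}+\delta$. The KKT conditions for these two variables give $e_j\le4e_{j+1}+\delta$. Hence $e_1\le\delta(4^\ell-1)/3$, and

$$
\partial\tilde f/\partial t\le-\eta+4e_1+\delta<-\eta+4^{\ell+1}\delta\le0 .
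$$

Thus $t=1$.

As $t$ runs from 0 to 1, the function $\tau^\ell(2t-1)$ alternates between $-1$ and $1$ at $2^\ell+1$ equally spaced points. By (4.2), the affine function $a_{\ell+1}$ changes sign at least $2^\ell$ times along the path. It can do so at most once on each segment. ∎

### 4.2. Embedding the valley

We add *selectors* $s$, which stay at their bounds, and *switches* $w$, which respond to $\xi$. The switches are used only in section 5.

**Lemma 4.2.** *Let $q(\xi,w,s)$ be a quadratic on a unit box, and let $s^0$ be a 0–1 vector. Suppose that:*

*(i) whenever $\|s-s^0\|_\infty\le1/4$, we have $\partial q/\partial s_i\ge1$ if $s_i^0=0$, and $\partial q/\partial s_i\le-1$ if $s^0_i=1$;*

*(ii) $q(\xi,\cdot,s^0)$ is strictly convex, with minimizer $w(\xi)$ on the box, and $\tilde f(\xi):=q(\xi,w(\xi),s^0)$ is a copy of $f$.*

*Then every level path from $x^0=(\xi^0,w(\xi^0),s^0)$ to a KKT point has at least $2^\ell$ segments.*

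*Proof.* In the region described in (i),

$$
q(\xi,w,s)\ge\tilde f(\xi)+\|s-s^0\|_1 .
$$

While a level path remains in that region, it therefore satisfies $\tilde f(\xi)\le\tilde f(\xi^0)$ and $\|s-s^0\|_1\le2\eta<1/4$. By continuity it never leaves the region. Its projection onto $\xi$ is a level path of $\tilde f$.

At a KKT point in the region, (i) gives $s=s^0$ and convexity gives $w=w(\xi)$. There $\nabla\tilde f=\nabla_\xi q$, so $\xi$ is a KKT point of $\tilde f$. Apply Lemma 4.1. ∎

**Theorem 4.3 (lower bound for a perturbed linear term).** *For every sufficiently large $n$, there are $H$ and $\bar c$, with $\|H\|\le1$ and $\|\bar c\|_\infty\le1$, that have the following property. For every $c$ with $\|c-\bar c\|_\infty<1/200$, there is a starting point from which every level path to a KKT point has at least $2^{\sqrt n/4}$ segments.*

*Proof.* Take the largest $\ell$ with $p(6\ell+1)\le n$. For large $n$, we have $\ell\ge\sqrt n/4$. Define

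$$
\bar q(\xi,s)=f(\xi)+\sum_{a=1}^p\xi_a\Bigl(-1+\sum_{j=1}^{6\ell}2^{1-j}s_{aj}\Bigr)+6\sum_{a,j}s_{aj}(1-s_{aj}).
$$

Any remaining variables are selectors that appear only in a term $6s(1-s)$ and have $s^0=0$.

Each gate has a Hessian of norm at most 88, and gates of the same parity involve disjoint variables. The Hessian of $\bar q$ therefore has norm less than 200. Its linear coefficients are also less than 200 in magnitude. We take $H$ and $\bar c$ from $\bar q/200$.

In the units of $\bar q$, each linear coefficient is perturbed by less than 1. Let $\nu_a$ be the perturbation of the coefficient of $\xi_a$. Choose the $s^0_{aj}$ from the binary expansion of $1-\nu_a\in(0,2)$, so that

$$
\Bigl|\nu_a-1+\sum_j2^{1-j}s^0_{aj}\Bigr|\le2^{1-6\ell}.
$$

Since $p\,2^{1-6\ell}\le\delta$, condition (ii) of Lemma 4.2 holds.

The derivative with respect to a selector is $6(1-2s)$ plus a quantity of magnitude at most 2. This gives condition (i). ∎

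If $\sigma\le1/(400\sqrt{\log n})$, a Gaussian perturbation satisfies the hypothesis with probability at least $1-2/n$. Each cycle has at most $2n$ steps. For such $\sigma$, with $1/\sigma$ polynomially bounded, Theorems 3.4 and 4.3 therefore give

$$
2^{\Omega(\sqrt n)}\le\sup_{H,A,\bar b,\bar c}\ \mathbb E\,\mathcal N\le2^{O(\sqrt n\log n)}.
$$

The same selectors show what is lost without phase 2.

**Proposition 4.4.** *There is a normalized bound-constrained QP such that, whenever $\|c-\bar c\|_\infty<1/200$, gradient projection with step lengths at most $n$ needs at least $2^{n-2}/n$ steps to reach a KKT point from some starting point.*

*Proof.* Use the objective

$$
\frac1{200}\Bigl[t\Bigl(-1+\sum_{j=1}^{n-1}2^{1-j}s_j\Bigr)+6\sum_{j=1}^{n-1}s_j(1-s_j)\Bigr].
$$

Choose $s^0$ so that the perturbed derivative in $t$ lies in $[-2^{2-n},0)$, and start at $t=0$. The selectors never move. Each step increases $t$ by at most $n2^{2-n}$, and a KKT point requires $t=1$. ∎

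## 5. Perturbation of the Hessian

We now let $H=\bar H+\sigma G$ and $c=\bar c+\sigma g$. The matrix $G$ is independent of $g$ and belongs to the Gaussian orthogonal ensemble (GOE). That is, it is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

This noise destroys the valley of section 4, and selectors alone cannot repair a Hessian. However, freeing a variable changes the effective Hessian of the others through a Schur complement. We show that, among exponentially many sets of free variables, one cancels the noise to exponential accuracy.

### 5.1. A second-moment estimate

**Lemma 5.1.** *Let $X$ be standard Gaussian in a Euclidean space. Let $L_1,\dots,L_K$ be linear maps into $\mathbb R^D$ with*

$$
L_iL_i^*=I,\qquad\|L_iL_j^*\|\le\beta\quad(i\ne j).
$$

*Let $e_1,\dots,e_K$ be maps into $\mathbb R^D$ that are bounded by $\kappa$ and $\kappa$-Lipschitz. Suppose that $0<\rho\le\kappa$ and that $D(\kappa+\beta^2)$ is below a sufficiently small absolute constant. Then*

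$$
\Pr\bigl\{\|L_iX+e_i(X)\|>\rho\text{ for all }i\bigr\}=O\Bigl(D(\kappa+\beta^2)+K^{-1}(2\sqrt D/\rho)^D\Bigr).
$$

*Proof.* Let $\mathcal E_i$ be the event $\|L_iX+e_i(X)\|\le\rho$. Let $\pi_0$ be $(2\pi)^{-D/2}$ times the volume of the ball of radius $\rho$. An inscribed cube shows that $\pi_0\ge(\rho/(2\sqrt D))^D$.

Write $X=L_i^*Y+X'$, where $Y=L_iX$ is standard Gaussian and independent of $X'$. For fixed $X'$, the map $Y\mapsto Y+e_i(X)$ is a $(1+\kappa)$-Lipschitz bijection of $\mathbb R^D$. The preimage of the ball lies within $2\kappa$ of the origin. Hence

$$
\Pr(\mathcal E_i)\ge\pi_0\,e^{-2\kappa^2}(1+\kappa)^{-D}.
$$

For $i\ne j$, let $L=(L_i,L_j)$ and $\Sigma=LL^*$. Then $\Sigma\succeq(1-\beta)I$ and $\det\Sigma\ge(1-\beta^2)^D$. Write $X=L^*\Sigma^{-1}Y+X'$, where $Y=LX$ is independent of $X'$.

For fixed $X'$, the pair $(e_i,e_j)$ is $2\kappa$-Lipschitz in $Y$, because $\beta\le1/2$. The inverse of $Y\mapsto Y+(e_i,e_j)$ is thus $(1-2\kappa)^{-1}$-Lipschitz. Bounding the density of $Y$ by its maximum gives

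$$
\Pr(\mathcal E_i\cap\mathcal E_j)\le\pi_0^2(1-\beta^2)^{-D/2}(1-2\kappa)^{-2D}.
$$

It follows that $\Pr(\mathcal E_i\cap\mathcal E_j)\le\bigl(1+O(D(\kappa+\beta^2))\bigr)\Pr(\mathcal E_i)\Pr(\mathcal E_j)$. Apply Chebyshev's inequality to the number of events that occur. ∎

### 5.2. The lower bound

**Theorem 5.2 (lower bound for a fully perturbed objective).** *For every sufficiently large $n$, there are $\bar H$ and $\bar c$, with $\|\bar H\|\le1/2$ and $\|\bar c\|_\infty\le1$, that have the following property. For each $0<\sigma\le n^{-3}$, with probability $1-O(n^{-1/6})$, the perturbed bound-constrained QP has a starting point from which every level path to a KKT point has $2^{\Omega(n^{1/6})}$ segments.*

*Proof.* **The instance.** Set

$$
\nu=22\ell^3,\qquad h=\ell\nu,\qquad M=6\ell h .
$$

Take the largest $\ell$ with $p+M(p+1)\le n$. Then $\ell=\Theta(n^{1/6})$.

There are $M$ modules. Module $i$ has one selector $s_i$ and $p$ switches $w_{ia}$. Define

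$$
\bar q=f(\xi)+\frac h{32}\sum_{a=1}^p(1+\xi_a)^2+\sum_{i=1}^M\Bigl[(2p+4)s_i(1-s_i)+\sum_{a=1}^p\Bigl(\tfrac12w_{ia}^2-w_{ia}\bigl(\tfrac14\xi_a+s_i-\tfrac34\bigr)\Bigr)\Bigr].
$$

Any remaining variables are selectors that appear only in a term $(2p+4)s(1-s)$ and have $s^0=0$.

The Hessian and the linear coefficients of $\bar q$ have size $O(\ell^4)$. We take $\bar H$ and $\bar c$ from $\bar q/n$, and work in the units of $\bar q$. The noise level is then $\varsigma=n\sigma\le n^{-2}$.

Let $S$ be a set of $h$ modules, and let $s^0$ be its indicator. In the absence of noise, minimization over $w$ at $s=s^0$ gives

$$
w_{ia}=(1+\xi_a)/4\in[\tfrac14,\tfrac12]\quad(i\in S),\qquad w_{ia}=0\quad(i\notin S).
$$

The derivatives with respect to the second group are at least $1/2$. The minimum value is exactly $f(\xi)$. Condition (i) of Lemma 4.2 holds with 2 in place of 1.

**The effect of the noise.** Border $G$ with $g$ and an independent $N(0,2)$ corner entry. The result is a GOE matrix $X$ of order $n+1$. Up to a constant, the perturbation of the objective is

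$$
\tfrac12\varsigma\,(1,x)^TX(1,x).
$$

With probability at least $1-2e^{-(n+1)/4}$, we have $\|X\|\le R:=3\sqrt{n+1}$; see [6]. On this event the gradient of the perturbation is $O(1/n)$ throughout the box. Thus, for every $S$, condition (i) still holds, the objective is strictly convex in $w$, and the minimizing switches have the same free set as before.

Write $\hat\xi=(1,\xi)$. Let $W_S$ be the matrix for which $(1,x)=W_S\hat\xi$ at $s=s^0$ and the unperturbed minimizing switches. Let $E_S$ consist of the coordinate vectors of the free switches. Their unperturbed Hessian is the identity. Eliminating them gives, up to a constant,

$$
\tilde f(\xi)=f(\xi)+\tfrac12\varsigma\,\hat\xi^TW_S^T\Bigl[X-\varsigma XE_S(I+\varsigma E_S^TXE_S)^{-1}E_S^TX\Bigr]W_S\hat\xi.\tag{5.1}
$$

The nonzero rows of $W_S$ consist of an identity block and, for each module in $S$, the block $B$ defined by

$$
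B(\xi_0,\xi)=\bigl(\xi_0,\ (\xi_0e+\xi)/4\bigr).
$$

We have $\|B\|^2\le p$ and $\|B^{-1}\|^2\le(4+\sqrt{p+1})^2\le4p$. Moreover,

$$
W_S^TW_{S'}=I+|S\cap S'|\,B^TB .
$$

Put $\Gamma=I+hB^TB$ and $Q_S=W_S\Gamma^{-1/2}$. Then $Q_S$ has orthonormal columns, and

$$
\|Q_S^TQ_{S'}\|\le(4p+|S\cap S'|)/h.\tag{5.2}
$$

Define

$$
L_SX=Q_S^TXQ_S,\qquad e_S(X)=-\varsigma\,Q_S^TXE_S(I+\varsigma E_S^TXE_S)^{-1}E_S^TXQ_S .
$$

Equip symmetric matrices with the inner product $\frac12\operatorname{tr}(XY)$ and its norm $|\cdot|$. In this space $X$ is standard Gaussian. Since $\varsigma\|\Gamma\|(p+1)\le1$, equation (5.1) shows that $\tilde f$ is a copy of $f$ whenever

$$
|L_SX+e_S(X)|\le\rho:=2^{-6\ell}.\tag{5.3}
$$

It remains to find a set $S$ that satisfies (5.3).

**Choosing the set.** Divide the modules into $h$ groups of $6\ell$, and consider sets with one module from each group. A uniformly random set of this kind meets a given one in at least $\nu$ modules with probability at most

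$$
\binom h\nu(6\ell)^{-\nu}\le2^{-\nu}.
$$

Greedy selection therefore gives $K\ge2^\nu$ sets whose pairwise intersections have fewer than $\nu$ elements. For two of these sets, the right-hand side of (5.2) is at most $2/\ell$.

The maps $L_S$ take values in a space of dimension $D=(p+1)(p+2)/2\le3\ell^2$. The operator $L_SL_{S'}^*$ sends $Y$ to $CYC^T$, where $C=Q_S^TQ_{S'}$. Hence $L_SL_S^*=I$, and we may take $\beta=4/\ell^2$.

On the convex set $\{\|X\|\le R\}$, the inverse in the definition of $e_S$ has norm at most 2. On that set, $e_S$ is bounded by $2\varsigma R^2\sqrt{p+1}$ and has Lipschitz constant at most $6\varsigma R$. Both quantities are at most $\kappa:=n^{-1/2}$ for large $n$. Extend $e_S$ to all symmetric matrices by composing it with the nearest-point projection onto this convex set. The two bounds are preserved.

We now have $\rho\le\kappa$ and $D(\kappa+\beta^2)=O(1/\ell)$. Also,

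$$
K^{-1}(2\sqrt D/\rho)^D\le2^{-22\ell^3}\,2^{21\ell^3}.
$$

By Lemma 5.1, with probability $1-O(1/\ell)$, we have $\|X\|\le R$ and some $S$ satisfies (5.3). Lemma 4.2 then gives at least $2^\ell$ segments. ∎

For these instances, $\|H\|\le1$ with overwhelming probability. Conditional on such an $H$, Theorem 3.4 still applies.

## 6. Discussion and conclusions

With a perturbed linear term and right-hand side, and a worst-case starting point, the smoothed number of cycles of Algorithm 1 is exponential in $\sqrt n$, up to a logarithmic factor in the exponent. The upper bound does not depend on the rule for releasing bounds or on the conditioning of the KKT systems. No other feasible descent method improves the exponent. Friedlander and Leyffer [9] ask how useful the second-order step is. In the present setting, Theorem 3.4 and Proposition 4.4 show that it reduces an exponential bound to a subexponential one.

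Three questions remain. The first concerns perturbed Hessians, for which we have only placed the exponent between $1/6$ and $1/2$.

The second concerns the starting point. In Theorem 4.3 it is obtained by rounding the entries of $c$, and in Theorem 5.2 we prove only that it exists. These results exclude polynomial guarantees for descent methods that hold for all warm starts. They do not settle the behavior from a point chosen independently of the noise.

The third concerns methods that may leave the initial level set or the feasible region, as filter and augmented Lagrangian methods do. Our lower bounds do not apply to them. Our upper bound applies, after scaling, to a bound-constrained subproblem whose multiplier estimate and penalty parameter are independent of the noise. Extending it through the multiplier updates would require a new argument.

## References

[1] A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

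[2] O. Angel, S. Bubeck, Y. Peres, and F. Wei, *Local max-cut in smoothed polynomial time*, in Proc. 49th ACM STOC, 2017; arXiv:1610.04807.

[3] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, *An unconditional lower bound for the active-set method in almost-linear programming*, arXiv:2507.16648.

[4] J. V. Burke and J. J. Moré, *On the identification of active constraints*, SIAM J. Numer. Anal., 25 (1988), pp. 1197–1211.

[5] D. Cortild and C. Cartis, *From worst-case to smoothed complexity in continuous optimization*, arXiv:2611.14282, 2026.

[6] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[7] M. Etscheid and H. Röglin, *Smoothed analysis of local search for the maximum-cut problem*, ACM Trans. Algorithms, 13 (2017), article 25.

[8] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proc. 56th ACM STOC, 2024; arXiv:2311.13738.

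[9] M. P. Friedlander and S. Leyffer, *Global and finite termination of a two-phase augmented Lagrangian filter method for general quadratic programs*, SIAM J. Sci. Comput., 30 (2008), pp. 1706–1729.

[10] M. Gürbüzbalaban and M. L. Overton, *On Nesterov's nonsmooth Chebyshev–Rosenbrock functions*, Nonlinear Anal., 75 (2012), pp. 1282–1289.

[11] F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw., 28 (2013), pp. 478–484.

[12] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko, *Probabilistic analysis of optimum partitioning*, J. Appl. Probab., 23 (1986), pp. 626–645.

[13] G. S. Lueker, *Exponentially small bounds on the expected optimum of the partition and subset sum problems*, Random Structures Algorithms, 12 (1998), pp. 51–62.

[14] L. Michel and A. Scott, *Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut*, arXiv:2310.19594.

[15] J. J. Moré and G. Toraldo, *On the solution of large quadratic programming problems with bound constraints*, SIAM J. Optim., 1 (1991), pp. 93–113.

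[16] J. Nutini, M. Schmidt, and W. Hare, *"Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern?*, Optim. Lett., 13 (2019), pp. 645–655.

[17] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[18] Y. Ye, *On the complexity of approximating a KKT point of quadratic programming*, Math. Program., 80 (1998), pp. 195–211.
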